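# Optimal Distributed Stochastic Nested Optimization via Multilevel Cubic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of the nested problem of Anderson and Martínez, in which a network minimizes the expected optimal cost of a resource allocation with random demand. Their DiSCRN theorem gives descent, but neither stationarity nor a rate. For costs with Lipschitz Hessians and bounded demand, we give a distributed cubic-regularized method that finds a point with $\|\nabla F\|\le\epsilon$ and $\nabla^2F\succeq-\gamma I$. It uses $\tilde O(\epsilon^{-9/5}+\gamma^{-3})$ inner solves, $\tilde O(\epsilon^{-2}+\gamma^{-2})$ demand samples and $\tilde O(\epsilon^{-3/2}+\gamma^{-3})$ outer iterations. We prove that all three counts are optimal, up to logarithms, among all randomized algorithms. The optimal general-purpose guarantee is $\tilde O(\epsilon^{-3}+\gamma^{-3})$ evaluations. With $q$ coupled resources, the optimal exponent $9/5$ becomes $3(q+2)/(q+4)$.

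## 1. Introduction

*Motivation.* In the model of [1], agents choose a common parameter, such as a charging incentive, and then divide a random load at least cost. Each stochastic derivative of the outer objective requires the whole network to solve an allocation problem. A method should therefore be judged by the allocations it solves, the demands it observes, and its number of sequential updates. The parameter may be high dimensional, but the randomness enters through one number, the total demand. We show how much this structure can save.

*Literature Review.* Theorem 1 of [1] concerns descent and convergence of DiSCRN, assuming that a subsolver achieves agreement and a prescribed model decrease. It has no complexity bound and does not show that a limit is stationary.

Exact cubic regularization takes $O(\epsilon^{-3/2}+\gamma^{-3})$ iterations [2]. In the stochastic setting, [3] obtains $\tilde O(\epsilon^{-7/2})$ evaluations for $\gamma\asymp\sqrt\epsilon$, and [4] obtains $\tilde O(\epsilon^{-3}+\epsilon^{-2}\gamma^{-2}+\gamma^{-5})$. The closest result is that of Chen et al. [5], who prove the tight rate $\tilde\Theta(\epsilon^{-3}+\gamma^{-3})$ for general smooth losses with reusable samples.

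For sums of $N$ functions with Lipschitz Hessians, first-order stationarity costs $\Theta(N+N^{3/4}\epsilon^{-3/2})$ evaluations [6, 7]. Replacing our expectation by a quadrature rule with $N\asymp\epsilon^{-1/2}$ nodes would lead to $\epsilon^{-15/8}$, which is still not optimal. Smoothness in the data has been used in gradient methods [8, 9], and the nonconvex rate in [9] is slower than $\epsilon^{-2}$. Cubic methods for deterministic bilevel problems and for non-nested decentralized problems appear in [10] and [11].

*Statement of Contributions.* For the single-resource problem of [1], Theorems 1 and 2 give the following rates. One algorithm attains all three.

| Resource | Theorem 1 of [1] | Guarantee of [5] | This paper |
|---|---|---|---|
| Inner solves | no bound | $\tilde O(\epsilon^{-3}+\gamma^{-3})$ | $\tilde\Theta(\epsilon^{-9/5}+\gamma^{-3})$ |
| Demand samples | no total bound | $\tilde O(\epsilon^{-3}+\gamma^{-3})$ | $\tilde\Theta(\epsilon^{-2}+\gamma^{-2})$ |
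| Outer iterations | no bound | $O(\epsilon^{-2}+\gamma^{-3})$ | $\tilde\Theta(\epsilon^{-3/2}+\gamma^{-3})$ |

For $\gamma\gtrsim\sqrt\epsilon$, the objective also decreases along the entire trajectory. The subsolver hypothesis of [1] is removed. In exchange we strengthen two regularity assumptions, as explained in Section 3.

The method builds a Taylor model jointly in the parameter and the demand, and tracks its residual at several spatial scales. It draws on polynomial control variates [12, 6], recursive differences [13], reference points at geometric radii [14], and inexact cubic models [15]. Testing curvature first, and accounting separately for drift and randomly signed steps, follows [5]. Our main lower bound uses a sign chain of the kind in [16, 7] and the noise localization of [17, 5], and embeds them smoothly in the demand variable.

## 2. Preliminaries

Norms are Euclidean or operator norms. Unless stated otherwise, $c,C>0$ depend only on the number $q$ of resources and may change between lines. The notation $\tilde O$ hides logarithms of $d,1/\epsilon,1/\gamma,1/\zeta$ and the problem constants.

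A point is **$(\epsilon,\gamma)$-stationary** if $\|\nabla F(x)\|\le\epsilon$ and $\nabla^2F(x)\succeq-\gamma I$. If $\nabla^2F$ is $\Lambda$-Lipschitz, then [2, Lemma 1]
$$
\begin{aligned}
&F(x+s)\le F(x)+\nabla F(x)^\top s+\tfrac12s^\top\nabla^2F(x)s+\tfrac\Lambda6\|s\|^3,\\
&\|\nabla F(x+s)-\nabla F(x)-\nabla^2F(x)s\|\le\tfrac\Lambda2\|s\|^2 .
\end{aligned}\tag{1}
$$

We use two concentration results.

**(F1)** The average of $m$ i.i.d. symmetric $d'\times d'$ matrices of norm at most $a$ differs from its mean by more than $u$ with probability at most $2d'\exp(-mu^2/(32a^2))$ [19, Theorem 1.3].

**(F2)** Let $\hat\mu$ be the empirical measure of $S$ independent samples from a law $\mu$ on a cube of side $D$ in $\mathbb R^q$. Let $\mathcal W$ be the 1-Wasserstein distance. Then $\mathbb E\,\mathcal W(\mu,\hat\mu)\le CDS^{-1/\max\{q,2\}}$, with an extra factor $\log(1+S)$ if $q=2$ [20, Theorem 1]. By McDiarmid's inequality, $\mathcal W$ exceeds its mean by more than $CD\sqrt{\log(1/\zeta)/S}$ with probability at most $\zeta$.

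## 3. Problem Formulation

Agent $i\in\{1,\dots,n\}$ has a cost $f_i:\mathbb R^d\times\mathbb R^q\to\mathbb R$ and observes a random load $\chi_i$. Let $b=(P_{\rm ref}+\sum_i\chi_i)/n$ have the unknown law $\mu$. The outer and inner problems are
$$
\mathcal P1:\quad\min_{x\in\mathbb R^d}\ F(x)=\mathbb E_{b\sim\mu}V(x,b),
$$
$$
\mathcal P2:\quad V(x,b)=\min\Big\{\sum_if_i(x,p_i):\ \sum_ip_i=nb\Big\}.
$$
The model of [1] is the case $q=1$.

**Assumption 1** ***(Function Properties).*** Each $f_i$ is $C^2$, with $\nabla^2_{pp}f_i\succeq\omega I$ for some $\omega>0$. Its full Hessian has norm at most $\theta$ and is $\rho$-Lipschitz in $(x,p_i)$.

**Assumption 2** ***(Demand Range and Initial Gap).*** The law $\mu$ is supported in a known cube $Q$ of side $D$. The common initial point satisfies $F(x^0)-\inf F\le\Gamma$.

**Assumption 3** ***(Graph Properties).*** The agents communicate over a fixed, connected, undirected graph $\mathcal G$.

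Apart from the finite gap, these assumptions go beyond [1] in two ways. The whole Hessian is jointly Lipschitz, which ensures that $\nabla^2F$ is Lipschitz. Also, bounded demand, which holds in every example of [1], replaces the bounds on derivative noise. Put
$$
\kappa=\theta/\omega,\qquad K=(1+\kappa)^2,\qquad\Lambda_1=n\theta K,\qquad\Lambda=n\rho K^3 .
$$

DiSCRN forms its Hessian with the allocation held fixed. This must be changed to obtain a second-order guarantee.

**Example 1** ***(An Undetected Maximum).*** Let $n=2$, $d=q=1$ and $f_{1,2}(x,p)=\frac12(p\pm x)^2+\frac12\cos x$. Then $V(x,b)=b^2+\cos x$, so $x=0$ maximizes $F$. At $x=0$ and the exact allocation, $\sum_i\nabla_xf_i=0$ and $\sum_i\nabla^2_{xx}f_i=1$. The cubic model of [1] is thus uniquely minimized over agreeing states by the zero step, although $F''(0)=-1$.

## 4. Distributed Formulation and Algorithm

Agents compute sums on a breadth-first spanning tree, using at most $2\operatorname{diam}(\mathcal G)$ rounds of neighbor communication. The root broadcasts random choices, so all agents hold the same outer iterate. We do not restrict message length or count local arithmetic.

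### 4.1. Inner Loop Gradient Solver

Given $(x,b)$, start from $p_i=b$ and iterate
$$
p_i^+=p_i-\frac1\theta\Big(\nabla_pf_i(x,p_i)-\frac1n\sum_j\nabla_pf_j(x,p_j)\Big).\tag{2}
$$
This is gradient descent on the feasible affine space. It contracts the distance to the solution $p^\star$ by the factor $1-1/\kappa$, and
$$\|p^+-p\|\le\|p-p^\star\|\le\kappa\|p^+-p\|.$$
The test $\|p^+-p\|\le\Delta/\kappa$ therefore certifies $\|p-p^\star\|\le\Delta$. It is met after $O(\kappa\log(2+\kappa\|p^0-p^\star\|/\Delta))$ iterations.

At a given allocation, write
$$
A_i=\nabla^2_{xx}f_i,\quad B_i=\nabla^2_{xp}f_i,\quad J_i=(\nabla^2_{pp}f_i)^{-1},\quad U=\sum_iB_iJ_i,\quad W=\Big(\sum_iJ_i\Big)^{-1}.
$$
The following is a quantitative form of standard sensitivity analysis.

**Proposition 1** ***(Derivatives of the Optimal Cost).*** *Under Assumption 1, the maps $(x,p_i^\star)$, $\nabla_xV$ and $\nabla^2V$ are Lipschitz in $(x,b)$ with constants $K$, $\Lambda_1$ and $\Lambda$. At $p^\star$,*
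$$
\nabla_xV=\sum_i\nabla_xf_i,\quad
\nabla^2_{xx}V=\sum_i(A_i-B_iJ_iB_i^\top)+UWU^\top,\quad
\nabla^2_{xb}V=nUW.\tag{3}
$$
*Evaluating these formulas within distance $\Delta$ of $p^\star$ causes errors of at most $\Lambda_1\Delta$, $\Lambda\Delta$ and $\Lambda\Delta$, respectively.*

*Proof.* The optimality conditions are $\nabla_pf_i=\lambda$ and $\sum_ip_i=nb$. By the implicit function theorem, $(p^\star,\lambda)$ is $C^1$, and $\nabla V=(\sum_i\nabla_xf_i,\,n\lambda)$. Differentiating in a unit direction $(u,w)$ gives
$$
\dot\lambda=W(nw+U^\top u),\qquad\dot p_i=J_i(\dot\lambda-B_i^\top u),
$$
which yields (3). Since $\|W\|\le\theta/n$ and $\|U\|\le n\kappa$, we have $\|\dot\lambda\|\le\theta(1+\kappa)$ and $\|(u,\dot p_i)\|\le1+\kappa(2+\kappa)=K$. The claims on $p_i^\star$ and $\nabla_xV$ follow.

Let $M_i=\nabla^2f_i$. The same linear equations show that $v_i=\dot p_i$ solves
$$
\min\Big\{\sum_i(u,v_i)^\top M_i(u,v_i):\ \sum_iv_i=nw\Big\},
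$$
and that the minimum equals $(u,w)^\top\nabla^2V\,(u,w)$. The bound $K$ on the minimizer holds wherever the $M_i$ are evaluated. For two families $M_i,M_i'$, insert each minimizer into the other problem. The minima then differ by at most $K^2\sum_i\|M_i-M_i'\|$. This gives the Lipschitz constant $nK^3\rho$ and the remaining error bounds. ∎

An **inner solve** consists of running (2) to accuracy $\Delta$ and evaluating (3) by network sums. Solves in one batch run in parallel.

### 4.2. Multilevel Derivative Estimates

**Condition 1** ***(Assumptions and Parameters for Theorem 1).*** Let Assumptions 1–3 hold. Let $0<\epsilon\le\min\{\Lambda D^2,\Gamma/D\}$, $\gamma>0$ and $\zeta\in(0,1)$. Define the lengths
$$
r=\sqrt{\frac{\epsilon}{12\Lambda}},\qquad h=\min\Big\{r,\frac{\gamma}{7\Lambda}\Big\},\qquad R=(D^qr^4)^{\frac1{q+4}},\qquad\eta=\min\Big\{h,\frac{r^2}R\Big\},
$$
which satisfy $\eta\le h\le r\le R\le D$. Set
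$$
L=\lceil\log_2(16R/\eta)\rceil,\qquad T=5+\Big\lceil\frac{8\Gamma}{\Lambda h^3}\Big\rceil,\qquad\nu=\lceil\log_2(3/\zeta)\rceil,
$$
$$
\iota=2^{15}(L+1)^2\log\frac{18d\nu T}\zeta,\qquad\frac1\Delta=16(L+1)\Big(\frac{\Lambda_1}{\Lambda r^2}+\frac2\eta\Big).
$$
For $0\le j\le L$, let $R_j=2^{-j}R$ and $m_j=\lceil\iota R_j^2/\eta^2\rceil$. Choose $S$ by (F2) so that, with probability at least $1-\zeta/3$,
$$
\mathcal W(\mu,\hat\mu)\le\delta:=\tfrac12\min\{\Lambda r^2/\Lambda_1,\ h\}.\tag{4}
$$

The $S$ demands are observed once. All later draws are from $\hat\mu$.

Divide $Q$ into $\lceil\sqrt qD/R\rceil^q$ equal cubes, each of diameter at most $R$. Their number is at most
$$
C(D/R)^q=C(R/r)^4\le CR^2/\eta^2.\tag{5}
$$
Let $\bar b$ be the center of the cell containing $b$. Given an anchor $y_0$, one solve per cell provides the model
$$
G(x,b)=\nabla_xV(y_0,\bar b)+\nabla^2_{xx}V(y_0,\bar b)(x-y_0)+\nabla^2_{xb}V(y_0,\bar b)(b-\bar b).
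$$
Let $e=\nabla_xV-G$ and $E=(e,\nabla_xe)$. We measure vector–matrix pairs by
$$
\|(g,H)\|_*=\max\Big\{\frac{\|g\|}{\Lambda r^2},\frac{\|H\|}{\Lambda h}\Big\}.
$$
By Proposition 1, $\|e(y_0,b)\|\le\Lambda R^2/2$ and $\|\nabla_xe(y_0,b)\|\le\Lambda R$. Moreover, $\nabla_xe$ is $\Lambda$-Lipschitz in $x$, so its norm is at most $2\Lambda R$ within distance $R$ of $y_0$. For $x,x'$ in that ball, it follows that
$$
\|E(y_0,b)\|_*\le R/\eta,\qquad\|E(x,b)-E(x',b)\|_*\le2\|x-x'\|/\eta.\tag{6}
$$

The estimator stores anchors $y_0,\dots,y_L$ and corrections $Z_0,\dots,Z_L$. At $x^k$, let $j$ be the smallest index with $\|x^k-y_j\|>R_j$, taking $j=0$ if $k=0$. If there is such an index, perform a **level-$j$ refresh**:

1. Set $y_j=\dots=y_L=x^k$ and $Z_{j+1}=\dots=Z_L=0$.
2. If $j=0$, rebuild $G$ and let $Z_0$ be the average of $E(y_0,b)$ over $m_0$ fresh draws from $\hat\mu$.
3. If $j\ge1$, let $Z_j$ be the average of $E(y_j,b)-E(y_{j-1},b)$ over $m_j$ fresh draws from $\hat\mu$.

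Whether or not a refresh occurred, return
$$
(g^k,H^k)=\int(G,\nabla_xG)(x^k,b)\,d\hat\mu(b)+\sum_{j=0}^LZ_j.\tag{7}
$$
By (5) and $R_j>\eta/32$, a level-$j$ refresh is one batch of at most $C_1\iota R_j^2/\eta^2$ solves, where $C_1$ depends only on $q$.

Call an estimate **accurate** if
$$
\|g^k-\nabla F(x^k)\|\le\Lambda r^2,\qquad\|H^k-\nabla^2F(x^k)\|\le\Lambda h.\tag{8}
$$

**Proposition 2** ***(Accuracy Along Adaptive Trajectories).*** *Under Condition 1, run the estimator along at most $\nu$ adaptively chosen sequences of at most $T$ points each. With probability at least $1-2\zeta/3$, all estimates are accurate.*

*Proof.* After each call, $\|x^k-y_j\|\le R_j$ for all $j$, and every anchor is within $R$ of $y_0$. We bound four errors in the norm $\|\cdot\|_*$.

*Demand sampling.* On the event (4), Proposition 1 shows that the integrals of $(\nabla_xV,\nabla^2_{xx}V)$ against $\mu$ and $\hat\mu$ differ by at most $1/2$. This holds for all $x$ simultaneously, so the iterates may depend on $\hat\mu$.

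*Resampling.* Conditionally on the past, the exact summands of a level-$j$ refresh are i.i.d. By (6), their norms are at most $4R_j/\eta$. The norm $\|(g,H)\|_*$ is the operator norm of the symmetric matrix with diagonal blocks
$$
\frac1{\Lambda r^2}\begin{pmatrix}0&g^\top\\ g&0\end{pmatrix}\quad\text{and}\quad\frac H{\Lambda h}.
$$
By (F1) with $d'=2d+1$, the average deviates by more than $1/(8(L+1))$ with probability at most $\zeta/(3\nu T)$. Outside an event of probability $\zeta/3$, the total resampling error in (7) is therefore always at most $1/8$.

*Truncation.* The means of the exact corrections telescope to $\int E(y_L,b)\,d\hat\mu$. By (6), this is within $2R_L/\eta\le1/8$ of $\int E(x^k,b)\,d\hat\mu$.

*Inexact solves.* Formula (7) is a signed sum of at most $4L+3$ averages of pairs $(G,\nabla_xG)$ or $(\nabla_xV,\nabla^2_{xx}V)$. By Proposition 1, each is computed with error at most $\Delta(\Lambda_1/(\Lambda r^2)+2/\eta)$. The total is at most $1/4$.

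The four bounds add to $1$, which is (8). ∎

### 4.3. Outer-Loop Cubic-Newton Update

When $H^k\succeq-6\Lambda hI$, each agent solves the strongly convex problem
$$
\mathcal P3:\quad\min_{\|s\|\le r}\ m^k(s)=s^\top g^k+\tfrac12s^\top(H^k+7\Lambda hI)s+\tfrac\Lambda6\|s\|^3+2\Lambda r^2\|s\|.
$$
The last term ensures that even a very short step gives a decrease proportional to its length. We call the solution a *Newton step*, and call it *short* if $\|s\|<r$.

**Multilevel DiSCRN Algorithm**

Observe $S$ demands and form $\hat\mu$. A *run* starts at $x^0$ and does the following for $k=0,\dots,T-1$.

1. Compute $(g^k,H^k)$ by (7).
2. If $\lambda_{\min}(H^k)<-6\Lambda h$, take a corresponding unit eigenvector $v$ and set $s^k=\pm hv$. If $h<r$, choose the sign by a fair coin and call the step *random*. If $h=r$, choose it so that $(s^k)^\top g^k\le0$.
3. Otherwise, return $x^k$ if the previous step was a short Newton step. If it was not, let $s^k$ solve $\mathcal P3$.
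4. Set $x^{k+1}=x^k+s^k$.

Abandon a run if it exhausts its iterations or is about to exceed
$$
N_{\max}=20C_1\iota(L+1)\frac{\Gamma}{\Lambda\eta^3}
$$
solves. Make at most $\nu$ runs, all with the same $\hat\mu$.

**Proposition 3** ***(Progress of One Step).*** *Suppose the estimate at $x^k$ is accurate.*

1. *A nonrandom step satisfies $F(x^{k+1})\le F(x^k)-\Lambda r^2\|s^k\|$.*
2. *A random step decreases $F$ by at least $\Lambda h^3$ in expectation over its sign.*
3. *A short Newton step satisfies $\|\nabla F(x^{k+1})\|\le\epsilon$.*

*Proof.* Write $s=s^k$. For a Newton step, (1), (8) and $m^k(s)\le m^k(0)=0$ give
$$F(x^{k+1})-F(x^k)\le m^k(s)-\Lambda r^2\|s\|\le-\Lambda r^2\|s\|.$$
For an eigenvector step, $v^\top\nabla^2F(x^k)v<-5\Lambda h$, so
$$
F(x^{k+1})-F(x^k)\le\nabla F(x^k)^\top s-2\Lambda h^3 .
$$
If the sign is random, the linear term has mean zero. Otherwise $h=r$, and that term is at most $\Lambda r^3$. This proves claims 1 and 2.

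For a short step, $0\in\partial m^k(s)$, whence $\|g^k+H^ks\|\le(7+\frac12+2)\Lambda r^2$. By (1) and (8),
$$\|\nabla F(x^{k+1})-g^k-H^ks\|\le(1+1+\tfrac12)\Lambda r^2.$$
The two bounds add to $12\Lambda r^2=\epsilon$. ∎

**Theorem 1** ***(Complexity of Multilevel DiSCRN).*** *Under Condition 1, with probability at least $1-\zeta$ the agents return a common $(\epsilon,\gamma)$-stationary point of $F$. Every execution obeys the following bounds.*

1. *The number of inner solves is*
$$
\tilde O\bigg(\frac{\Gamma\sqrt\Lambda}{\epsilon^{3/2}}\Big(\frac{\Lambda D^2}\epsilon\Big)^{\frac{3q}{2q+8}}+\frac{\Gamma\Lambda^2}{\gamma^3}\bigg).
$$
*For $q=1$, the first term is $\Gamma\Lambda^{4/5}D^{3/5}\epsilon^{-9/5}$. Each solve costs $\tilde O(\kappa)$ derivative evaluations per agent.*
2. *The number of outer iterations is $O\big((\Gamma\sqrt\Lambda\,\epsilon^{-3/2}+\Gamma\Lambda^2\gamma^{-3})\log(3/\zeta)\big)$. Each uses at most one batch of solves and $\tilde O(\kappa\operatorname{diam}\mathcal G)$ communication rounds.*
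3. *For $q=1$, the number of demand samples is $O\big(D^2(\Lambda_1^2\epsilon^{-2}+\Lambda\epsilon^{-1}+\Lambda^2\gamma^{-2})\log(3/\zeta)\big)$. For $q\ge2$ it is $\tilde O((D/\delta)^q)$.*

*If $\gamma\ge3\sqrt{\Lambda\epsilon}$, then with the same probability the first run returns, and all its steps satisfy $F(x^{k+1})\le F(x^k)-\frac\epsilon{12}\|x^{k+1}-x^k\|$.*

*Proof.* Suppose all estimates are accurate. A returned point follows a short Newton step, so its gradient has norm at most $\epsilon$. It also passes the eigenvalue test, so $\nabla^2F\succeq-7\Lambda hI\succeq-\gamma I$ there. It remains to show that some run returns.

Condition on everything before a given run, and temporarily ignore its solve budget. Let $\sigma$ be the first $k$ at which the estimate is inaccurate, the run returns, or $k=T-1$. Whether $k<\sigma$ is determined before the coin at iteration $k$ is tossed.

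Among the steps $k<\sigma$, let $P$ be the total length of the nonrandom steps and $Y$ the number of random steps. Summing Proposition 3 gives
$$
\Lambda r^2\,\mathbb EP+\Lambda h^3\,\mathbb EY\le\Gamma.\tag{9}
$$
No two consecutive steps are short Newton steps, and every other nonrandom step has length $r$. Hence $\sigma\le1+2(P/r+Y)$, and
$$
\mathbb E\sigma\le1+\frac{2\Gamma}{\Lambda h^3}\le\frac{T-1}4.\tag{10}
$$

Next, let $n_j$ count the level-$j$ refreshes at times $1,\dots,\sigma$. Cut the steps $k<\sigma$ into intervals at the times when $y_j$ is assigned. For an interval $I$, let $P_I$ be the length of its nonrandom steps and $X_I$ the vector sum of its random steps. If $I$ ends in a level-$j$ refresh, then $P_I+\|X_I\|>R_j$. One of these two terms exceeds $R_j/2$, so
$$
R_j^2\le2R_jP_I+4\|X_I\|^2 .
$$
A random step $s$ changes $\sum_I\|X_I\|^2$ by $h^2+2X^\top s$, where the current partial sum $X$ is known before the sign is drawn. Thus $\mathbb E\sum_I\|X_I\|^2=h^2\,\mathbb EY$. Using $R_j\le r^2/\eta$, $\eta\le h$ and (9), we obtain
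$$
R_j^2\,\mathbb En_j\le2R_j\,\mathbb EP+4h^2\,\mathbb EY\le\frac{4\Gamma}{\Lambda\eta}.
$$
For the initial refresh, note that $\Lambda\eta R^2\le\Lambda r^2D\le\Gamma$. The expected number of solves through time $\sigma$ is therefore at most
$$
\frac{C_1\iota}{\eta^2}\Big(R^2+\frac{4(L+1)\Gamma}{\Lambda\eta}\Big)\le\frac{N_{\max}}4.\tag{11}
$$

Apply Markov's inequality to (10) and (11). With conditional probability at least $1/2$, the run returns or meets an inaccurate estimate before being abandoned. The probability that all $\nu$ runs are accurate and abandoned is at most $2^{-\nu}\le\zeta/3$. Proposition 2 now gives success probability at least $1-\zeta$.

The algorithm uses at most $\nu N_{\max}$ solves and $\nu T$ iterations. The stated counts follow from (F2), (4), and
$$
\eta^{-3}\le(7\Lambda/\gamma)^3+r^{-3}(D/r)^{3q/(q+4)},\qquad h^{-3}\le(7\Lambda/\gamma)^3+r^{-3}.
$$
Every iterate lies within $Tr$ of $x^0$. By Proposition 1, each inner solve starts within
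$$\max_{b\in Q}\|p^\star(x^0,b)-\mathbf 1_n\otimes b\|+\sqrt nKTr$$
of its solution. It therefore takes $\tilde O(\kappa)$ iterations, each with $O(1)$ network sums.

Finally, $\gamma\ge3\sqrt{\Lambda\epsilon}$ implies $h=r$. There are then no random steps, so (9)–(11) hold without expectations. On the event of Proposition 2, the first run returns and Proposition 3 applies to each of its steps. ∎

## 5. Lower Bounds

We allow arbitrary randomized algorithms, including centralized ones. A **query** returns either the value, gradient and Hessian of one $f_i$ at a chosen point, or the exact solution of $\mathcal P2$ at a chosen $(x,b)$ together with those data for all agents. The queries in a **batch** are chosen before any of them is answered.

**Theorem 2** ***(Optimality).*** *Fix $q,n,\rho,D,\Gamma$, $0<\omega<\theta$ and $\alpha\ge4$. Let $\epsilon,\gamma$ be sufficiently small, $\tau=\min\{\epsilon,\gamma\}$ and $d\ge\tau^{-4}$. Suppose an algorithm finds an $(\epsilon,\gamma)$-stationary point with probability at least $2/3$ on every instance satisfying Assumptions 1 and 2. If it uses at most $\mathsf S$ samples and $\mathsf B\le\tau^{-\alpha}$ queries in $\mathsf T$ batches, then, with $c=c(q,\alpha)>0$,*

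1. $\displaystyle \mathsf B\ge c\,\frac{\Gamma\sqrt{n\rho}}{\epsilon^{3/2}}\Big(\frac{n\rho D^2}\epsilon\Big)^{\frac{3q}{2q+8}}$*, even if $\mu$ is known;*
2. $\displaystyle \min\{\mathsf B,\mathsf T\}+1\ge c\Big(\frac{\Gamma\sqrt{n\rho}}{\epsilon^{3/2}}+\frac{\Gamma(n\rho)^2}{\gamma^3\log(1/\tau)}\Big)$*;*
3. $\mathsf S=\Omega(\epsilon^{-2}+\gamma^{-2})$.

Since $\Lambda=K^3n\rho$, parts 1 and 2 match Theorem 1 for every $q$, up to logarithms and factors depending on $\kappa$ and $q$. Part 3 matches it for $q=1$, and up to logarithms for $q=2$. Part 1 is the main new bound. The exponents in part 2 are known for sequential queries [18, 4, 5], and we include a short proof that covers batches.

*Proof.* Take $x^0=0$, $Q=[-D/2,D/2]^q$, $P_{\rm ref}=0$, $\chi_1=nb$, and all other loads zero. All our instances have the form
$$
f_i(x,p)=\frac{\omega+\theta}4\|p\|^2+\frac1n\psi(x,p),\qquad\|\nabla^2\psi\|\le\frac{n(\theta-\omega)}2,\quad\|\nabla^3\psi\|\le n\rho.\tag{12}
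$$
They satisfy Assumption 1. By symmetry and strict convexity, $p_i^\star=b$. Thus $F(x)=\mathbb E\psi(x,b)$ up to a constant, and a query reveals only the derivatives of $\psi$ through order two at one point. Unused coordinates of $x$ are ignored.

We repeatedly use the following bound. Let $x=(z_1,\dots,z_M)$, and consider a sum whose $t$-th term depends only on $z_{t-1},z_t$. If each term has derivative of order $l\in\{2,3\}$ bounded by $C$, then the sum has such a bound independent of $M$. Indeed,
$$
\sum_t(\|v_{t-1}\|^2+\|v_t\|^2)^{l/2}\le(2\|v\|^2)^{l/2}.\tag{13}
$$

**Step 1: a chain with large gradients.** Let $z_t\in\mathbb R^N$, and let $\xi_1,\dots,\xi_M\in\{\pm1\}^N$ be independent and uniform. Put $\pi(z)=z/\sqrt{1+\|z\|^2}$. This map has norm below $1$, and its first three derivatives are bounded independently of $N$. Fix a smooth nondecreasing function $a$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Define $u_0=1$ and
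$$
u_t=\frac{\xi_t^\top\pi(z_t)}{\sqrt N},\qquad\Phi(x)=\frac{\|x\|^2}8-\sum_{t=1}^Ma(u_{t-1})(1+u_t).
$$
Then $\Phi(0)-\inf\Phi\le2M$, and (13) gives $\|\nabla^2\Phi\|,\|\nabla^3\Phi\|\le C$. We claim that
$$
u_M\le\tfrac12\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge\tfrac14.\tag{14}
$$

Take the first $t$ with $u:=u_t\le\frac12$. Write $z=z_t$, $v=\xi_t/\sqrt N$ and $w=\sqrt{1+\|z\|^2}$, and let $z_\perp$ be the part of $z$ orthogonal to $v$. Since $a(u_{t-1})=1$ and $a'\ge0$, there is $A\ge1$ with
$$
g:=-\nabla_{z_t}\Phi=\frac Aw\,v-\Big(\frac{Au}{w^2}+\frac14\Big)z.
$$
Direct calculation gives
$$
g^\top v=\frac{A(1-u^2)}w-\frac{uw}4,\qquad-g^\top z=\frac{\|z\|^2}4-\frac{Au}{w^2},\qquad w^2(1-u^2)=1+\|z_\perp\|^2 .
$$
There are four cases.

- If $u\le0$ and $\|z\|\ge1$, the second identity gives $\|g\|\ge\frac14$.
- If $u\le0$ and $\|z\|<1$, then $g^\top v\ge w^{-3}>\frac14$.
- If $u>0$ and $\|z_\perp\|\ge1$, the part of $g$ orthogonal to $v$ has norm at least $\frac14$.
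- If $u>0$ and $\|z_\perp\|<1$, then $w^2\le\frac83$ and $g^\top v\ge(\frac34-\frac{w^2}8)/w\ge\frac5{12}\sqrt{3/8}>\frac14$.

This proves (14).

**Step 2: spreading the signs over the demand.** For $1\le j\le N$, set $u_{t,j}=\sqrt N\,\xi_{t,j}\,\pi(z_t)_j$. The average of $u_{t,j}$ over $j$ is $u_t$. Define
$$
\Sigma_t=\sum_{t'\ge t}a(2u_{t'})^2,\qquad\Pi_t=a(u_{t-1})\big(1-a(\Sigma_t)\big),\qquad\Phi_j=\Phi-\sum_t\Pi_t\,(u_{t,j}-u_t).
$$
The average of the $\Phi_j$ is $\Phi$.

On the support of $\Pi_t$, we have $u_{t-1}\ge\frac14$ and $\Sigma_t\le\frac12$. The first inequality forces $\Sigma_{t'}\ge1$ for $t'<t$, so these supports are disjoint. Because its summands use different blocks, $\Sigma_t$ satisfies $\|\nabla\Sigma_t\|^2\le C\Sigma_t$. Its second and third derivatives are bounded by (13). Thus $\Pi_t$ has bounded derivatives through order three. Consequently, the derivatives of $\Phi_j-\Phi$ of orders $0$ to $3$ are at most $C\sqrt N$, independently of $M$.

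Consider the open set $O_t=\{x:u_{t'}<\frac18\text{ for all }t'\ge t\}$. On $O_t$, all terms with index above $t$ vanish, the sums $\Sigma_{t'}$ may be truncated at $t-1$, and $\Pi_t=a(u_{t-1})$. The two terms of $\Phi_j$ with index $t$ combine into $-a(u_{t-1})(1+u_{t,j})$. Hence $\Phi_j$ agrees on $O_t$ with a smooth function $\Phi_j^{(t)}$ determined by $\xi_1,\dots,\xi_{t-1}$ and the single sign $\xi_{t,j}$.

Let $N=I^q$ for an integer $I$, and index $j$ by $(\mathbb Z/I\mathbb Z)^q$. Fix a smooth $\beta\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to one. For $y\in\mathbb R^q$, put
$$
\beta_j(y)=\sum_{k\in\mathbb Z^q,\ k\equiv j}\ \prod_{l=1}^q\beta(y_l-k_l).
$$
These functions sum to one, and each has mean $1/N$ on $[-I/2,I/2]^q$. Near any point, at most $2^q$ of them are nonzero.

In this section, let $R=D/I$. Take $\mu$ uniform on $Q$ and set
$$
\psi(x,p)=8\epsilon R\sum_j\beta_j(p/R)\,\Phi_j(x/R),\qquad I=\Big\lfloor c\Big(\frac{n\rho D^2}\epsilon\Big)^{\frac2{q+4}}\Big\rfloor,\qquad M=\Big\lfloor\frac\Gamma{16\epsilon R}\Big\rfloor.
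$$
Writing the sum as $\Phi+\sum_j\beta_j(\Phi_j-\Phi)$ shows that, for $c$ small enough,
$$
\|\nabla^3\psi\|\le C\epsilon\sqrt N/R^2\le n\rho,\qquad\|\nabla^2\psi\|\le C\epsilon\sqrt N/R\le n\rho R.
$$
Since $R\to0$ as $\epsilon\to0$, condition (12) holds. Up to a constant, $F(x)=8\epsilon R\,\Phi(x/R)$. Its initial gap is at most $\Gamma$. By (14), $\|\nabla F(x)\|\ge2\epsilon$ whenever $u_M(x/R)\le\frac12$. The dimension used is $NM=O(\epsilon^{-3})\le d$.

**Step 3: proof of part 1.** Let $m=\lfloor N/2^{q+8}\rfloor$, and suppose $\mathsf B<mM$. Fix the algorithm's random seed and demand samples, which are independent of the signs. Treat the output as a last query, and divide the queries into at most $M$ consecutive phases of length at most $m$.

Consider a fictitious execution in which phase $t$ is answered using $\Phi_j^{(t)}$ in place of $\Phi_j$. Before a query in that phase, condition on $\xi_1,\dots,\xi_{t-1}$ and on the signs of $\xi_t$ used so far. There are at most $2^qm\le N/256$ of the latter. The query is now fixed, and all other signs are independent and uniform.

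By Cauchy–Schwarz, the exposed signs contribute less than $1/16$ to $u_t$ at the rescaled query point. For each $t'\ge t$, Hoeffding's inequality shows that the unexposed signs contribute at least $1/16$ to $u_{t'}$ with probability at most $e^{-N/512}$.

Thus, except with probability $mM^2e^{-N/512}=o(1)$, every rescaled query of every phase $t$ lies in $O_t$. On this event the fictitious and true executions coincide, by induction over the queries. The output then has $u_M<1/8$ and gradient norm at least $2\epsilon$. For some fixed choice of signs, the success probability is therefore below $2/3$. This contradiction gives
$$
\mathsf B\ge mM\ge\frac{c\,\Gamma I^{q+1}}{\epsilon D},
$$
which is part 1.

**Step 4: proof of part 2.** Take $N=\lceil C\alpha\log(1/\tau)\rceil$. For the first term, use
$$\psi=8\epsilon R\,\Phi(x/R),\qquad R=C\sqrt{\epsilon/(n\rho)},\qquad M=\lfloor\Gamma/(16\epsilon R)\rfloor.$$
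This instance satisfies (12) and the gap bound. On $O_t$, the function $\Phi$ agrees with its truncation after term $t$, which depends only on $\xi_1,\dots,\xi_t$.

Suppose there are fewer than $M$ nonempty batches, and regard the output as one more batch. Answer batch $t$ using this truncation. Its queries are then independent of $\xi_t,\dots,\xi_M$. As in Step 3, the two executions coincide and the output fails, except with probability $(\mathsf B+1)Me^{-cN}=o(1)$. Hence $\min\{\mathsf B,\mathsf T\}\ge M$.

For the second term, set $\tilde a(u)=\max\{u-1.6,0\}^4$, $\tilde u_0=\mathrm e$, and
$$
\tilde u_t=\frac1N\sum_j\exp(\xi_{t,j}\cos z_{t,j}),\qquad\tilde\Phi=-N\sum_{t=1}^M\tilde a(\tilde u_{t-1})\,\tilde u_t.
$$
We have $\|\nabla\tilde u_t\|\le C/\sqrt N$ and $\|\nabla^2\tilde u_t\|,\|\nabla^3\tilde u_t\|\le C/N$. By (13), $\|\nabla^2\tilde\Phi\|,\|\nabla^3\tilde\Phi\|\le C$. Also $|\tilde\Phi|\le CNM$. For $v=\pm\cos z$,
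$$
\frac{d^2}{dz^2}\,\mathrm e^{v}=(1-v-v^2)\,\mathrm e^v\ge\frac1{4\mathrm e}\qquad\text{whenever }v\le\tfrac12.\tag{15}
$$

Suppose $\tilde u_M\le\sqrt{\mathrm e}$, and take the first $t$ with $\tilde u_t\le\sqrt{\mathrm e}$. Some $j$ has $\xi_{t,j}\cos z_{t,j}\le\frac12$. Since $\tilde a$ is convex and nondecreasing, term $t+1$ of $\tilde\Phi$, if present, has nonpositive second derivative in $z_{t,j}$. By (15),
$$
\partial^2_{z_{t,j}}\tilde\Phi\le-c_0,\qquad c_0:=\tilde a(\sqrt{\mathrm e})/(4\mathrm e)>0.
$$
Now choose
$$
\psi=\frac{2\gamma R^2}{c_0}\tilde\Phi(x/R),\qquad R=\frac{C\gamma}{n\rho},\qquad M=\Big\lfloor\frac{c\,\Gamma(n\rho)^2}{\gamma^3N}\Big\rfloor.
$$
There is nothing to prove if $M=0$. Otherwise, (12) and the gap bound hold, and $\lambda_{\min}(\nabla^2F(x))\le-2\gamma$ whenever $\tilde u_M(x/R)<1.6$.

At any fixed point, $\mathbb E\tilde u_t\le\cosh1<1.55$. Hoeffding's inequality gives $\mathbb P(\tilde u_t\ge1.6)\le e^{-cN}$. The batch argument therefore applies with the open sets $\{\tilde u_{t'}<1.6\text{ for all }t'\ge t\}$, and again gives $\min\{\mathsf B,\mathsf T\}\ge M$. Both constructions have $NM\le d$. Taking the larger of the two bounds proves part 2.

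**Step 5: proof of part 3.** Use one coordinate each of $x$ and $p$, and let $b$ take the two values $\pm\min\{D/2,1\}$. Fix $c_1>0$ small enough that (12) holds in both cases below.

- Let $\psi=c_1(x^2/2-xp)$, and take two laws with $c_1\mathbb Eb=\pm2\epsilon$. Then $F'(x)=c_1x\mp2\epsilon$, so the two instances have disjoint sets of acceptable outputs.
- Let $\psi=-12\gamma\cosh(\cos x)-c_1\sin(p)\sinh(\cos x)$, and take two laws with $c_1\mathbb E\sin b=\pm12\gamma$. Then $F=-12\gamma\exp(\pm\cos x)$ up to a constant. By (15), an acceptable output must have $\pm\cos x>\frac12$, so the sets are again disjoint.

The initial gaps are below $\Gamma$ for small tolerances. Within each pair the costs are identical, so only samples can distinguish the instances. Their Kullback–Leibler divergences per sample are $O(\epsilon^2)$ and $O(\gamma^2)$, respectively. Success with probability $2/3$ requires total variation distance at least $1/3$ between the two laws of the sample sequence. Pinsker's inequality gives part 3. ∎

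**Remark 1** ***(Finite Sums).*** For $q=1$, the rescaled $\Phi_j$ form a sum of $N\asymp\epsilon^{-2/5}$ functions with uniformly Lipschitz gradients and Hessians. Step 3 shows that this sum needs $\Omega(N^{3/4}\epsilon^{-3/2})$ queries, in agreement with [7]. The rate $N+\tilde O(N^{1/2}\epsilon^{-3/2})$ reported in [21] therefore cannot apply to this class with constants depending only on those Lipschitz bounds and the gap.

## 6. Conclusion

We replaced the descent guarantee for DiSCRN by a finite-time guarantee of second-order stationarity. For one resource, the new method is simultaneously optimal in inner solves, demand samples and outer iterations, up to logarithms. For $q$ resources, the optimal number of solves is $\tilde\Theta(\epsilon^{-3(q+2)/(q+4)}+\gamma^{-3})$. This exponent runs from the deterministic value $3/2$ at $q=0$ to the general stochastic value $3$ as $q\to\infty$.

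The lower bounds concern high-dimensional outer variables. We have not determined the complexity in fixed dimension, the best dependence on $\kappa$, the optimal sample count for $q\ge3$, or the cost under limited message length.
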